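# Platform Assignment with Fixed Leave Times: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the platform assignment problem of delay management, $n$ trains share the interchangeable platform tracks of a station. Each train leaves at a fixed time and must enter within a given window, and a non-negatively weighted sum of the enter times is to be minimized. Dollevoet, Huisman, Schmidt and Schöbel showed that this problem has a totally unimodular formulation and can therefore be solved in polynomial time. A later proof of polynomial solvability uses minimum cost flows. We give a proof that only counts entering and leaving trains. The count turns the problem into an $n\times n$ assignment problem with an explicit cost matrix, which can be solved in $O(n^3)$ arithmetic operations. The same count shows that the original formulation is exact, and repeated subtraction of columns shows that it is totally unimodular.

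**Keywords:** Delay management, platform assignment, assignment problem, total unimodularity

## 1 Introduction and Motivation

A delayed train may have to wait outside a station because its platform track is occupied. Sending it to another track can then save time for its passengers. The iterative delay management algorithm of Dollevoet et al. (2012) looks for such savings one station at a time, keeping the times at which the trains leave fixed. Their main theoretical result is that this *platform assignment problem* (PA) has a totally unimodular integer programming formulation of polynomial size, so that linear programming solves it. This paper gives a short proof of that result.

The idea can be seen at a station with two tracks. Trains A and B occupy them from minute 0 until minutes 4 and 7. Train C, with 100 passengers, could enter at minute 2, and train D, with 200 passengers, could enter at minute 5. Both are currently scheduled behind B, from minute 7 to 10 and from minute 10 to 13, respectively. However the tracks are distributed, the third train to enter must wait until minute 4 and the fourth until minute 7.

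- If C is third, it enters at minute 4 and D at minute 7. The passengers wait 600 minutes in total.
- If D is third, it enters at minute 5 and C at minute 7. The passengers wait 500 minutes in total.

This calculation never asks which train uses which track. It only uses an earliest time for each *position* in the order of entry, and that time is the same for every train.

We draw two consequences from this observation. Firstly, (PA) is the problem of assigning $n$ trains to $n$ positions. This proves polynomial solvability without a conflict graph or a flow network. Secondly, the integer program of Dollevoet et al. (2012) is exact. We prove its total unimodularity directly from the definition, and so recover their result in full.

Section 2 discusses earlier work, and Section 3 states the problem. All proofs of the main results are in Section 4. We compare them with the earlier proofs in Section 5 and conclude in Section 6.

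## 2 Literature Review

Station capacities were added to delay management by Dollevoet et al. (2011) and studied further in the report of Dollevoet et al. (2012), whose version of (PA) we use. The report first restricts the enter times to a finite set. It then expresses feasibility through cliques, using the perfection of interval graphs, and verifies Ghouila-Houri's row-partition criterion for the resulting matrix. The journal version, Dollevoet et al. (2015), proves polynomial solvability with a minimum cost flow model. These are the closest works that we know.

Our ingredients are classical. Dantzig and Fulkerson (1954) and Arkin and Silverberg (1987) treat jobs with fixed start and end times by transportation and flow models. The greedy distribution of intervals over tracks can be found in Gupta et al. (1979). Comparing cumulative arrivals with cumulative departures is a standard device in fleet sizing.

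The assignment of jobs to positions goes back to Lawler (1964), for jobs of equal length. Dessouky et al. (1990) use it for identical jobs on uniform machines. Dürr and Hurand (2006) simplify several scheduling algorithms by counting time slots cumulatively and distributing the jobs afterwards. Our observation is that Lawler's method applies to (PA), although the trains stay for unequal and variable durations.

The total unimodularity of interval matrices and of Tutte's network matrices is also classical; see Schrijver (1986, Chapter 19). The matrices in our Lemma 2 are special network matrices, and its proof adapts the familiar pivoting argument. None of that theory is assumed.

## 3 The Platform Assignment Problem

Consider trains $i=1,\dots,n$ and $P\ge 1$ platform tracks. Train $i$ has a *wish time* $w_i$, a *latest enter time* $h_i$ and a *leave time* $b_i$, with $w_i\le h_i\le b_i$. Its weight $c_i\ge 0$ represents its passengers. All data are rational. As more than $n$ tracks are never needed, we assume $P\le n$.

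**(PA)** *Choose for every train $i$ an enter time $q_i\in[w_i,h_i]$ and a track, such that trains on the same track have disjoint intervals $[q_i,b_i)$ and $\sum_i c_iq_i$ is minimal.*

Dollevoet et al. (2012) write $h_{i'}$ for $b_i$ and use open intervals, which gives the same conflicts. Their condition (15), taken literally, overlooks trains that enter simultaneously. Disjointness is the meaning they give it directly afterwards and use in their proofs.

We say that train $i$ is *present* at time $\tau$ if $q_i\le\tau<b_i$.

Two standard algorithmic facts are used, both only to bound running times. Either one suffices for polynomial solvability.

- **Assignment.** Given an $n\times n$ matrix $(\gamma_{ik})$ with entries in $\mathbb{Q}\cup\{\infty\}$, a permutation $\pi$ minimizing $\sum_i\gamma_{i,\pi(i)}$ can be found in $O(n^3)$ arithmetic operations (Schrijver, 2003, Chapter 17).
- **Linear programming.** Given a rational linear program with a bounded feasible region, one can find an optimal vertex or detect infeasibility in polynomial time (Schrijver, 1986, Chapters 13 and 14).

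## 4 A counting approach

We first determine which enter times the station can accommodate. This already solves (PA). We then turn to the original integer program.

### 4.1 Formulation with positions

Let
$$r_1\le r_2\le\dots\le r_{P+n}$$
consist of $P$ copies of $-\infty$ followed by the $n$ leave times in sorted order. The copies of $-\infty$ represent the tracks that are free from the start.

**Lemma 1.** *For enter times with $q_i\le b_i$ for all $i$, the following are equivalent.*

*(a) The trains can be assigned to tracks such that the intervals on each track are disjoint.*

*(b) At every time, at most $P$ trains are present.*

*(c) There is a permutation $\pi$ of $\{1,\dots,n\}$ with $q_i\ge r_{\pi(i)}$ for all $i$.*

*Proof.* Clearly (a) implies (b). Given (b), place the trains in order of entry. If train $i$ conflicts with a train placed before it, both are present at time $q_i$. There are thus at most $P-1$ such trains, and a track remains for $i$. This gives (a).

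The number of trains present is the number that have entered minus the number that have left. Hence (b) says that
$$|\{i: q_i\le\tau\}|\;\le\;P+|\{i:b_i\le\tau\}|\;=\;|\{k:r_k\le\tau\}|\qquad\text{for all }\tau\in\mathbb{R}.\tag{1}$$
A permutation as in (c) maps the set on the left injectively into the set on the right, so (c) implies (1). Conversely, assume (1) and let $\pi(i)$ be the position of train $i$ in the order of entry, with ties broken arbitrarily. For $\tau=q_i$, the left side of (1) is at least $\pi(i)$. As the $r_k$ are sorted, this gives $r_{\pi(i)}\le q_i$. □

For $i,k\in\{1,\dots,n\}$, define the cost of putting train $i$ in position $k$ as
$$\gamma_{ik}=\begin{cases}c_i\max\{w_i,r_k\}&\text{if } r_k\le h_i,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $\pi$ be a permutation minimizing $\sum_i\gamma_{i,\pi(i)}$. If this sum is infinite, (PA) is infeasible. Otherwise, the enter times*
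$$q_i=\max\{w_i,r_{\pi(i)}\}\tag{2}$$
*are optimal. In particular, (PA) can be solved in $O(n^3)$ arithmetic operations.*

*Proof.* By Lemma 1, the feasible vectors $q$ form the union, over all permutations $\sigma$, of the boxes
$$\max\{w_i,r_{\sigma(i)}\}\le q_i\le h_i\qquad(i=1,\dots,n).$$
Such a box is non-empty exactly when $\sum_i\gamma_{i,\sigma(i)}$ is finite. In that case this sum is the cost of its lower corner, which is a cheapest point of the box because $c_i\ge0$. It remains to solve the assignment problem and to distribute the tracks greedily as in Lemma 1. □

### 4.2 Formulation with candidate times

Let $\mathcal C$ be the set of all numbers $w_i$, $h_i$ and $b_i$, and let $\mathcal C_i=\mathcal C\cap[w_i,h_i]$. For $t\in\mathcal C_i$, the binary variable $\eta_{it}$ indicates that $q_i=t$. The integer program is
$$\min\ \sum_{i=1}^n\sum_{t\in\mathcal C_i}c_i\,t\,\eta_{it}\tag{3}$$
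subject to
$$\sum_{t\in\mathcal C_i}\eta_{it}=1\qquad\text{for every train } i,\tag{4}$$
$$\sum_{i=1}^n\ \sum_{t\in\mathcal C_i:\ t\le\tau<b_i}\eta_{it}\le P\qquad\text{for every time }\tau\in\mathcal C,\tag{5}$$
$$\eta_{it}\in\{0,1\}\qquad\text{for all } i\text{ and }t\in\mathcal C_i.\tag{6}$$

This is program (18)–(21) of Dollevoet et al. (2012). They index (5) by the open gaps between consecutive elements of $\mathcal C$, and the gap starting at $\tau$ meets $(t,b_i)$ exactly when $t\le\tau<b_i$. Our one additional row, for $\tau=\max\mathcal C$, is zero.

**Lemma 2.** *The matrix of (4)–(5) is totally unimodular.*

*Proof.* Consider any 0/1 matrix whose rows are labelled by trains and times. Call it *aligned* if each column can be given an interval $[s,e)$, with $s\le e\le\infty$, such that

- the column has a 1 in time row $\tau$ exactly when $\tau\in[s,e)$;
- the column has at most one 1 in the train rows, and a 1 in train row $i$ implies $e=b_i$.

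The matrix of (4)–(5) is aligned, with interval $[t,b_i)$ for $\eta_{it}$, and submatrices of aligned matrices are aligned. We show by induction on the size that every square aligned matrix has determinant $0$ or $\pm1$. Size one is clear.

Select a train row $i$ if there is one, and otherwise the latest time row. If the selected row is zero, so is the determinant. Otherwise, consider the columns with a 1 in this row. They agree in all train rows, and their intervals can be given a common right end $e$, namely $b_i$ in the first case and $\infty$ in the second.

Among these columns, subtract one with the largest left end $s^*$ from all the others. A column with interval $[s,e)$ becomes a column with interval $[s,s^*)$ and with zeros in the train rows. The matrix is therefore still aligned and has the same determinant, but the selected row now contains a single 1. Expanding along this row completes the induction. □

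**Theorem 2.** *Program (3)–(6) is an exact, totally unimodular formulation of (PA) of polynomial size. Every optimal vertex of its linear relaxation gives optimal enter times, so linear programming solves (PA) in polynomial time.*

*Proof.* The solutions of (4) and (6) encode the vectors $q$ with $q_i\in\mathcal C_i$ for all $i$. The number of trains present increases only at enter times, so (5) is condition (b) of Lemma 1. The program is thus (PA) restricted to $q_i\in\mathcal C_i$. The optimal times (2) satisfy this restriction, so the program is exact. It has at most $3n^2$ variables and at most $4n$ rows in (4)–(5).

Now replace (6) by $\eta\ge0$. The feasible region is bounded by (4). The non-zero coordinates of a vertex solve a non-singular square subsystem of (4)–(5), taken with equality, whose right-hand side is integral. By Lemma 2 and Cramer's rule they are integers, so every vertex satisfies (6). □

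## 5 Comparison with the earlier proofs

### 5.1 The main result

Table 1 shows what replaces each step of Dollevoet et al. (2012). For polynomial solvability alone, Section 4.1 is the entire proof.

| Step | Dollevoet et al. (2012) | This paper |
|---|---|---|
| Finitely many enter times | Separate shifting argument | Read off from (2) |
| Feasibility | Conflict graph, perfection of interval graphs, description of the cliques | Greedy placement and the count (1) |
| Total unimodularity | Ghouila-Houri's theorem and a two-stage partition of every row set | Subtract a column and expand |

*Table 1: The steps of the two proofs.*

A proof by minimum cost flows, as in Dollevoet et al. (2015), has to construct a network and translate between its integral flows and the solutions of (PA). In Section 4.1 the only construction is a sorted list. The proof ends in the assignment problem, a more elementary special case of minimum cost flow. We had access to the abstract of the journal article but not to its proof, so this comparison concerns the method and is not line by line.

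The assignment step reflects a classical problem contained in (PA). Take $m$ unit-time jobs with non-negative weights and due dates $d_j\in[0,m]$. Let $P=m$, and block the tracks from time 0 with trains that leave at times $1,\dots,m$. Represent job $j$ by a train of the same weight with $w_j=d_j$, $h_j=m$ and $b_j=m+1$. These trains need distinct tracks, and behind the $k$-th blocking train, train $j$ can enter at time $d_j+\max\{0,k-d_j\}$. Hence (PA) includes minimizing the weighted tardiness of unit-time jobs on one machine, for which Lawler's assignment to positions is the standard solution.

### 5.2 The extension with platform track changes

To penalize platform changes, Section 6 of Dollevoet et al. (2012) introduces a copy of each variable for every track and replaces (5) by a capacity-one constraint for every time and track. Their Lemma 5 states, without a separate proof, that this larger matrix is also totally unimodular. That statement plays no role in the result on (PA), and it does not hold.

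Take $P=3$ and three trains with $w_i=h_i$ and intervals $[0,2)$, $[0,3)$ and $[1,3)$. Each train has one candidate time, so the columns are pairs of a train and a track. For two tracks $p\ne p'$, we find the following submatrix, whose determinant is 2.

| | $(1,p)$ | $(2,p)$ | $(3,p)$ | $(3,p')$ | $(1,p')$ |
|---|---|---|---|---|---|
| time 0, track $p$ | 1 | 1 | 0 | 0 | 0 |
| time 2, track $p$ | 0 | 1 | 1 | 0 | 0 |
| train 3 | 0 | 0 | 1 | 1 | 0 |
| time 1, track $p'$ | 0 | 0 | 0 | 1 | 1 |
| train 1 | 1 | 0 | 0 | 0 | 1 |

## 6 Conclusion and Further Research

When leave times are fixed and tracks are interchangeable, the capacity of a station amounts to one rule: for $k>P$, the $k$-th train may not enter before $k-P$ trains have left. This rule makes (PA) an assignment problem. Together with a short determinant computation, it also gives the exactness and total unimodularity of the original formulation.

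The objective entered the proofs only through the optimality of the lower corner of a box. Both theorems therefore remain valid if $c_iq_i$ is replaced by any non-decreasing function of $q_i$ whose values on $\mathcal C_i$ are given as rational numbers. For linear costs, the matrix $(\gamma_{ik})$ is described by only $O(n)$ numbers. A natural question is how far this structure can reduce the running time.
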